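# Second-Order Accuracy of Euler–Maruyama Diffusion Sampling Beyond Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian data, the first-order discretization error of Euler–Maruyama diffusion sampling cancels at the stochasticity level $\alpha=1$ of the standard reverse SDE. We determine what remains of this cancellation for other targets. We first write the leading weak error as an explicit reweighting of the target, which involves no derivative of the flow or of the test function. We then show that the cancellation persists in the tails of every sufficiently regular target. With $K$ steps and $\alpha=1$, an event of probability $e^{-L}$ is reproduced up to a factor $\exp O(1/K+L/K^2)$. For any other $\alpha$, tail probabilities of targets with confining score have logarithmic error of order $L/K$, with the sign of $\alpha-1$. The required budget is thus $\sqrt L$ steps in the first case and $L$ in the second. In contrast, complete cancellation characterizes Gaussians: among Gaussian-smoothed distributions with finite moments, in any dimension, no other target is sampled with weak order two by the discretized reverse SDE. The reason is that the complex zeros of a non-Gaussian density force a singularity of the error coefficient.

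## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) produce a sample by discretizing one member of a family of reverse dynamics, indexed by a stochasticity level $\alpha\ge0$. All members have the same marginals, so with exact scores and initialization the choice of $\alpha$ matters only through the discretization error.

Hurault, Moreau and Peyré (2026) computed this error for Gaussian data under variance-exploding (VE) noising. Up to a boundary term, the first-order covariance error of the Euler–Maruyama (EM) scheme is $\alpha^2-1$ times a positive quantity, in every eigendirection. At $\alpha=1$, a first-order scheme therefore becomes second order on all Gaussians at once. This raises two questions.

First, does the factor $\alpha^2-1$ reflect a property of general targets? Second, are there other targets on which the whole first-order error vanishes? The perturbative analysis of Hurault et al. excludes Gaussian scale mixtures that are close to a Gaussian. Farther away, local errors of opposite signs could in principle cancel over time.

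Convergence theory mostly provides upper bounds, in KL or total variation (Benton et al., 2024; Li and Yan, 2024; Chen et al., 2026) and more recently in Rényi divergence, which is sensitive to rare regions (Liu et al., 2026). Such bounds identify neither the sign nor the exact order of the error for a given target. Sharp analyses are available for Gaussian data (Perbost et al., 2026; Becker et al., 2026). For general SDEs, expansions of the weak error (Talay and Tubaro, 1990) and of the density (Bally and Talay, 1996) have additive remainders, which do not control relative errors far in the tails. For small additive noise, Hong et al. (2025) prove first-order convergence of discretized large-deviation rates. We gain one order on the tails by using the fact that the drift is the score of a heat flow.

Our contributions are:

- In Section 3, we express the first-order weak error of a general target as a reweighting by an explicit function of the score and of its Jacobian.
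- In Section 4, we expand the logarithm of the output density with a remainder controlled on all of $\mathbb R^d$. The sign $\alpha-1$ of the Gaussian formula governs the tails of every regular target, and $\alpha=1$ reduces the cost of resolving rare events quadratically.
- In Section 5, we prove that Gaussians are the only Gaussian-smoothed targets on which the first-order error of the reverse SDE vanishes. No smallness, symmetry or log-concavity is assumed.

## 2 Preliminaries on diffusion sampling

Let $p$ be the target density on $\mathbb R^d$, and let $P_u$ denote convolution with the density $\varphi_u$ of $\mathcal N(0,u\,\mathrm{Id})$. Set
$$p_u=P_up,\qquad \ell_u=\log p_u,\qquad s_u=\nabla\ell_u,\qquad H_u=\nabla^2\ell_u,\qquad w_u=|s_u|^2+\Delta\ell_u .$$
The heat equation gives
$$\partial_u\ell=\tfrac12w,\qquad \partial_us=Hs+\tfrac12\nabla\Delta\ell,\qquad \partial_uH=H^2+\tfrac12\Delta H+D^3\ell[s].\tag{1}$$

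We describe the VE noise schedule by $u_t=\sigma_t^2$ and write $U=u_T=\sigma_{\max}^2$. Throughout, $u\in C^4[0,T]$, $u_0=\dot u_0=0$, $\ddot u>0$ on $(0,T]$, and $\ddot u_t\sim c\,t^{2\beta-2}$ as $t\to0$ for some $c>0$ and $\beta\ge1$. This covers the polynomial schedules $\sigma_t=\sigma_{\max}(t/T)^\beta$ with $\beta=1$ or $\beta\ge2$.

**Discretized diffusion sampling.** Let $\theta=(1+\alpha)/2$ and $\gamma=T/K$. The EM sampler is
$$\hat Y_{k+1}=\hat Y_k+\theta\gamma\dot u_t\,s_{u_t}(\hat Y_k)+\sqrt{\alpha\gamma\dot u_t}\,W_k,\qquad t=T-k\gamma,\tag{2}$$
with exact scores and independent $W_k\sim\mathcal N(0,\mathrm{Id})$. We denote the density of $\hat Y_K$ by $q_K$.

**Initialization.** We take $\hat Y_0\sim p_{U+\tau\gamma\dot u_T}$ for a fixed $\tau\ge0$. Hurault et al. use $\tau=0$. This leaves a boundary error even for Gaussians, which they remove by letting $\sigma_{\max}\to\infty$. At finite $\sigma_{\max}$, the same purpose is served by the *matched* value
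$$\tau_\alpha=(1+\alpha)/4 .$$
For $\alpha=1$, it adds half a step of noise to the initial law.

**Assumption 1.** The density $p$ is smooth and positive, with finite moments of all orders. Each spatial derivative of $\ell_u$ of order at least two is bounded, uniformly in $u\in[0,U+1]$.

**Assumption 2.** The derivative $\partial_uH_u$ is bounded on $[0,U+1]\times\mathbb R^d$.

These conditions are of the same type as those of Hurault et al. Appendix D gives examples that are multimodal or have non-elliptical tails.

## 3 First-order error as a reweighting

Let $Z$ solve
$$dZ_t=\tfrac{\alpha-1}2\,\dot u_t\,s_{u_t}(Z_t)\,dt+\sqrt{\alpha\dot u_t}\,dB_t,\qquad Z_0=x .$$
This is the exact sampling trajectory, read backward from its output $x$ (Haussmann and Pardoux, 1986).

**Theorem 1** (Reweighting formula, proof in Appendix A). *Suppose that Assumption 1 holds, or that $\alpha=1$ and $p=\nu*\mathcal N(0,\lambda\,\mathrm{Id})$, where $\lambda>0$ and $\nu$ has finite moments of all orders. For every smooth $f$ whose derivatives have polynomial growth,*
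$$\mathbb E f(\hat Y_K)=\int f\,(1+\gamma\rho)\,p+O(\gamma^2),$$
*where*
$$\begin{aligned}\rho(x)={}&\frac18\,\mathbb E\int_0^T\Big[(\alpha-1)\ddot u_t|s_{u_t}|^2+2\alpha\ddot u_t\Delta\ell_{u_t}+(1+\alpha)\dot u_t^2\operatorname{tr}H_{u_t}^2\Big](Z_t)\,dt\\&+\frac{\dot u_T}2\,\mathbb E\big[(\tau-\tau_\alpha)w_U-\tau_\alpha\Delta\ell_U\big](Z_T).\end{aligned}\tag{3}$$

Feynman–Kac weights have also been used to describe the bias of approximate posterior samplers (Porteous et al., 2026). Here the weight comes from discretization alone.

**Gaussian data.** For $p=\mathcal N(0,\lambda)$ in dimension one, $\mathbb EZ_t=x(1+u_t/\lambda)^{(1-\alpha)/2}$ and $\rho$ is quadratic. After one integration by parts, the first-order variance error is
$$\frac{\alpha^2-1}4\,\lambda^{\alpha+1}\int_0^T\frac{\dot u_t^2\,dt}{(\lambda+u_t)^{\alpha+2}}+\Big(\tau-\frac12\Big)\dot u_T\Big(\frac\lambda{\lambda+U}\Big)^{\alpha+1}.$$
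At $\tau=0$, this is the formula of Hurault et al.

**General data.** Under Assumption 1 and matched initialization, only the first term of (3) can be unbounded in $x$. It has the sign of $\alpha-1$, whatever the target. Theorem 1 fixes $f$ before letting $\gamma\to0$, however, so it says nothing about events that become rarer as $K$ grows. The next section treats this regime.

## 4 Second-order accuracy in the tails

Let $z_t$ solve $\dot z_t=\frac{\alpha-1}2\dot u_t\,s_{u_t}(z_t)$ with $z_0=x$. Define
$$I(x)=\frac{\alpha-1}8\int_0^T\ddot u_t\,|s_{u_t}(z_t)|^2\,dt+\frac{\tau-\tau_\alpha}2\,\dot u_T\,|s_U(z_T)|^2,\qquad N(x)=1+|\nabla\log p(x)| .$$

**Theorem 2** (Uniform expansion of the log-density, proof in Appendix B). *Under Assumptions 1 and 2, there are $C$ and $K_0$ such that, for all $K\ge K_0$ and all $x\in\mathbb R^d$,*
$$\Big|\log\frac{q_K(x)}{p(x)}-\gamma I(x)\Big|\le C\Big(\gamma+\gamma\big(|\alpha-1|+|\tau-\tau_\alpha|\big)N(x)+\gamma^2N(x)^2\Big).$$
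*The constants depend only on $d$, $\alpha$, $\tau$, the schedule, and the bounds on $D^2\ell$, $D^3\ell$, $D^4\ell$ and $\partial_uH$.*

The mechanism is the following property of a single drift step.

**Lemma 1** (Drift step, proof in Appendix B). *Under Assumptions 1 and 2, let $\phi(y)=y+b\,s_u(y)$, with $b\ge0$ small and $3b/2\le u\le U$. Then, for all $y$,*
$$\Big|\log\frac{\phi_\#p_{u+b/2}}{p_{u-3b/2}}\big(\phi(y)\big)\Big|\le C\big(b^2+b^3|s_u(y)|^2\big).$$

The bound contains no term $b^2|s|^2$. In the tails, the drift step thus carries one noise level to another with a third-order error, and the noise step does so exactly. It remains to compare the level produced by one EM step with the level that Lemma 1 requires for the next. Their difference is $(\alpha-1)\gamma^2\ddot u_t/4+O(\gamma^3)$. It does not depend on the target, which is why the Gaussian value $\alpha=1$ is universal.

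**Corollary 1** (Rare events, proof in Appendix B). *Under Assumptions 1 and 2, take $\tau=\tau_\alpha$. There are $c,C,K_0>0$ such that the following holds for $K\ge K_0$.*

*(i) If $\alpha=1$, every event $A$ with $p(A)=e^{-L}$ satisfies*
$$\Big|\log\frac{q_K(A)}{p(A)}\Big|\le C\Big(\frac1K+\frac L{K^2}\Big).$$

*(ii) If $\alpha\neq1$ and $\liminf_{|x|\to\infty}|\nabla\log p(x)|/|x|>0$, every event $A=\{|x|\ge R\}$ with $p(A)=e^{-L}$ satisfies*
$$\frac{cL-C}K\le\operatorname{sign}(\alpha-1)\,\log\frac{q_K(A)}{p(A)}\le\frac{C(1+L)}K .$$

As $L\to\infty$, a vanishing relative error is obtained with $K\gg\sqrt L$ steps at $\alpha=1$, and it requires $K\gg L$ otherwise. In particular, the values $\alpha<1$ that Hurault et al. find best for FID make the tails too light. This is also true for $\tau=0$, since the boundary term of $I$ is then nonpositive.

**Sharpness.** The term $L/K^2$ cannot be improved. Take $p=\mathcal N(0,\lambda)$, $u_t=t^2$, $\alpha=1$ and $\tau=1/2$. Write $m=\lambda+u_t$ and $h=\gamma\dot u_t$. One step changes the excess $e$ of the variance over $m+h/2$ into $(1-h/m)^2e+h^3/(2m^2)$. The final excess is therefore of exact order $\gamma^2$.

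## 5 Complete cancellation characterizes Gaussians

We now consider arbitrary data with a noise floor, as produced by early stopping. This class contains all finite mixtures of nondegenerate Gaussians, and all Gaussian scale mixtures whose covariances are bounded below.

**Theorem 3** (Rigidity, proof in Appendix C). *Let $\alpha=1$ and $p=\nu*\mathcal N(0,\lambda\,\mathrm{Id})$, where $\lambda>0$ and $\nu$ is any probability measure with finite moments of all orders.*

*(i) If $p$ is Gaussian and $\tau=1/2$, then $\rho\equiv0$.*

*(ii) If $p$ is not Gaussian, then for every $\tau$ and every schedule as in Section 2, $\rho$ is not the restriction of an entire function on $\mathbb C^d$. In particular, $\rho\not\equiv0$ and*
$$\liminf_{K\to\infty}K\cdot\mathrm{TV}(p,q_K)>0 .$$

*(iii) For $\sigma_t=t^\beta$, the function $\rho$ has a limit as $T\to\infty$ that is independent of $\tau$. This limit vanishes identically if and only if $p$ is Gaussian.*

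After a rescaling of time, (iii) is the large-$\sigma_{\max}$ regime of Hurault et al.

The proof separates the last steps of the sampler from all the others. Errors made at noise levels bounded away from zero contribute an entire function to $\rho$. A non-Gaussian density has complex zeros, by the argument used in Cramér's (1936) decomposition theorem. At distance $\delta$ from a suitably chosen zero, the errors made at small noise levels have size $\delta^{-1/\beta}$. The two contributions therefore cannot cancel.

**Corollary 2** (Classification, proof in Appendix C). *Let $p$ be as in Theorem 3. Suppose that it satisfies Assumption 1 and has an unbounded score, as is the case whenever $\nu$ has bounded support. With matched initialization, the sampler (2) has weak error $O(\gamma^2)$ for all test functions of Theorem 1 if and only if $\alpha=1$ and $p$ is Gaussian.*

## 6 Conclusion

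The Gaussian cancellation at $\alpha=1$ combines two facts. One holds for every regular target: consecutive EM steps have matching noise levels, which makes the tails accurate to second order. The other is special to Gaussians: their density has no complex zeros, and this is necessary for the remaining first-order error to vanish.

**Limitations.** We use exact scores and VE noising, and we do not track the dependence on dimension. The constants of Theorem 2 depend on Hessian bounds, so they are not uniform over increasingly separated modes. Theorem 3 requires a Gaussian factor in the target and gives no quantitative lower bound on $\rho$.

## Appendix A. Proof of Theorem 1

We use forward time. Let $\mathcal L_t=\dot u_t(\theta s_{u_t}\cdot\nabla+\frac\alpha2\Delta)$. Let $F_t(y)$ be the expected value of $f$ at the output of the exact sampler started from $y$ at level $u_t$. Then $\partial_tF=\mathcal L_tF$ and $F_0=f$. Write $\langle\psi\rangle_t=\int\psi\,p_{u_t}$.

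**The Talay–Tubaro expansion.** The one-step defect formula of Hurault et al. (proof of their Theorem 1), together with a Taylor expansion of the initial law, gives
$$\mathbb Ef(\hat Y_K)-\int fp=\gamma\int_0^T\langle\psi_t\rangle_t\,dt+\frac{\gamma\tau\dot u_T}2\langle wF\rangle_T+O(\gamma^2),\tag{4}$$
$$\psi_t=\tfrac12\dot{\mathcal L}_tF-\tfrac12\theta\dot u_t^2\Big[\big(\theta Hs+\tfrac\alpha2\nabla\Delta\ell\big)\cdot\nabla F+\alpha\operatorname{tr}(H\nabla^2F)\Big].$$
The telescoping argument behind (4) uses three properties:

1. The iterates have uniformly bounded moments.
2. The derivatives of the coefficients grow polynomially.
3. The exact transition operators preserve smooth functions with polynomially growing derivatives, uniformly in time.

Under Assumption 1, these follow from (1) and the standard bounds on flow derivatives.

In the second case of the theorem, put $m=\lambda+u$, and let $\pi(d\zeta)\propto e^{-|\zeta-y|^2/2m}\nu(d\zeta)$. Restricting the normalizing integral to a ball of $\nu$-mass at least $1/2$ gives $\int e^{|\zeta-y|^2/2m}\,d\pi\le Ce^{|y|^2/m}$. The derivatives of $\ell_u$ are expressed by cumulants of $\pi$, so
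$$|D^j\ell_u(y)|\le C_j\,m^{-j/2}\big(1+|y|/\sqrt m\big)^j,\qquad j\ge1,\ u\ge0.\tag{5}$$
This gives the first two properties. For the third, the transition operators at $\alpha=1$ are $f\mapsto P_{u-v}(fp_v)/p_u$. Their spatial derivatives are posterior cumulants of derivatives of $f$ and $\ell_v$. Given $\zeta\sim\pi$, this posterior is Gaussian, with mean on the segment $[\zeta,y]$ and bounded variance. These cumulants therefore grow polynomially.

**Removing the derivatives of $F$.** Since the exact sampler has marginals $p_{u_t}$,
$$\frac d{dt}\langle\chi_t\rangle_t=\langle\partial_t\chi_t-\mathcal L_t\chi_t\rangle_t\tag{6}$$
for smooth $\chi$ of polynomial growth. Taking $\chi=\mathcal LF$ and using $\dot u_0=0$ gives
$$\int_0^T\langle\dot{\mathcal L}F\rangle_t\,dt=\langle\mathcal LF\rangle_T=-\tfrac12\dot u_T\langle wF\rangle_T .$$
Next, $\langle\operatorname{tr}(H\nabla^2F)\rangle=-\langle(Hs+\nabla\Delta\ell)\cdot\nabla F\rangle$. The rest of $\langle\psi_t\rangle_t$ is thus
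$$\tfrac18\theta\dot u_t^2\langle\nabla g\cdot\nabla F\rangle_t,\qquad g=(\alpha-1)|s|^2+2\alpha\Delta\ell .$$

Let $\mathcal A=\partial_u-s\cdot\nabla-\frac12\Delta$. By (1), $\mathcal A|s|^2=-\operatorname{tr}H^2$ and $\mathcal A\Delta\ell=\operatorname{tr}H^2$. Hence $\mathcal Ag=(1+\alpha)\operatorname{tr}H^2$. Applying (6) to $gF$ gives
$$\begin{aligned}\frac d{dt}\langle gF\rangle_t&=\dot u_t\big\langle F\mathcal Ag+(1-\theta)F(\Delta g+s\cdot\nabla g)-\alpha\nabla g\cdot\nabla F\big\rangle_t\\&=\dot u_t\big\langle(1+\alpha)F\operatorname{tr}H^2-\theta\nabla g\cdot\nabla F\big\rangle_t .\end{aligned}$$
Multiply by $\dot u_t/8$ and integrate by parts in time. The coefficient of $\gamma$ in (4) becomes
$$\frac18\int_0^T\big\langle\big(\ddot u_tg+(1+\alpha)\dot u_t^2\operatorname{tr}H^2\big)F\big\rangle_t\,dt+\dot u_T\Big\langle\Big(\frac{\tau w}2-\frac w4-\frac g8\Big)F\Big\rangle_T .$$
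Finally, $w/4+g/8=\tau_\alpha(w+\Delta\ell)/2$, and time reversal gives $\langle\chi F\rangle_t=\int f(x)\,\mathbb E[\chi(Z_t)\mid Z_0=x]\,p(x)\,dx$. This proves (3). ∎

## Appendix B. Proof of Theorem 2 and Corollary 1

By (1) and Assumptions 1 and 2, $D^3\ell[s]$ is bounded, and so is its trace $s\cdot\nabla\Delta\ell$. Also, $|\partial_us|\le C(1+|s|)$, and the same bound holds for the derivative of $s_{u_t}(z_t)$. Gronwall's lemma gives, uniformly in $u$, $t$, $x$ and $y$,
$$1+|s_u(y)|\asymp N(y),\qquad 1+|s_{u_t}(z_t)|\asymp N(x).\tag{7}$$
These two estimates use only Assumption 1.

### B.1 Proof of Lemma 1

Put $\bar s=s_u(y)$, $\bar H=H_u(y)$, $n=1+|\bar s|$ and $x=\phi(y)$. For small $b$, the map $\phi$ is a diffeomorphism. The quantity to bound is
$$\ell_{u+b/2}(y)-\ell_{u-3b/2}(x)-\log\det(\mathrm{Id}+b\bar H).$$

Follow the segment $r\mapsto(u-r,\,y+r\bar s)$ for $0\le r\le b$. It is a straight characteristic of the inviscid version of (1). Along it,
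$$s'=-\tfrac12\nabla\Delta\ell-H(s-\bar s),$$
so $|s-\bar s|\le Cb$. It follows that
$$H'=-\partial_uH+D^3\ell[s]-D^3\ell[s-\bar s]=O(1),\qquad(|s|^2)'=O(1+bn).$$
Moreover, $\ell'=\frac12(|\bar s|^2-\operatorname{tr}H-|s-\bar s|^2)$. Hence
$$\ell_{u-b}(x)-\ell_u(y)=\tfrac b2\big(|\bar s|^2-\operatorname{tr}\bar H\big)+O(b^2),\qquad w_{u-b}(x)=w_u(y)+O(b+b^2n).$$

On the two segments $[u,u+b/2]\times\{y\}$ and $[u-3b/2,u-b]\times\{x\}$, we have $s=\bar s+O(bn)$ and $H=\bar H+O(b)$. On both, (1) gives
$$\partial_u^2\ell=s^\top Hs+O(1)=\bar s^\top\bar H\bar s+O(1+bn^2).$$
Up to errors $O(b^2+b^3n^2)$, we obtain
$$\ell_{u+b/2}(y)-\ell_u(y)=\tfrac b4w_u(y)+\tfrac{b^2}8\bar s^\top\bar H\bar s,$$
$$\ell_{u-b}(x)-\ell_{u-3b/2}(x)=\tfrac b4w_u(y)-\tfrac{b^2}8\bar s^\top\bar H\bar s .$$
The quadratic terms cancel. Combining the three increments gives
$$\ell_{u+b/2}(y)-\ell_{u-3b/2}(x)=b\operatorname{tr}\bar H+O(b^2+b^3n^2).$$
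The log-determinant is $b\operatorname{tr}\bar H+O(b^2)$, which proves the lemma. ∎

### B.2 Proof of Theorem 2

Index the steps by forward time $t_k=k\gamma$, and set
$$h_k=\gamma\dot u_{t_k},\quad b_k=\theta h_k,\quad c_k=\alpha h_k,\quad v_k=u_{t_k}+b_k/2,\quad v_k^-=(v_k-2b_k)_+ .$$
Step $k$ applies $\phi_k(y)=y+b_ks_{u_{t_k}}(y)$ and then adds noise of variance $c_k$. Note that $v_0=0$ and $v_K=U+\tau_\alpha h_K$.

**An exact representation.** Define
$$E_k=\ell_{v_k}-\ell_{v_k^-}\circ\phi_k-\log\det\nabla\phi_k,\qquad G_k=\ell_{v_k^-+c_k}-\ell_{v_{k-1}} .$$
Let $R_k$ be the density of the iterate entering step $k$, divided by $p_{v_k}$, and let $R_0=q_K/p$. A change of variables and Bayes' formula give
$$R_{k-1}(x)=e^{G_k(x)}\,\mathbb E\big[(R_ke^{E_k})(\phi_k^{-1}(y'))\big].$$
Here $y'$ has density proportional to $p_{v_k^-}(y')\varphi_{c_k}(x-y')$, and $y'=x$ if $\alpha=0$. Iterating the transition $x\mapsto\phi_k^{-1}(y')$ defines a Markov chain $y_0=x,y_1,\dots,y_K$ such that
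$$\frac{q_K(x)}{p(x)}=\mathbb Ee^S,\qquad S=\log R_K(y_K)+\sum_{k=1}^K\big[G_k(y_{k-1})+E_k(y_k)\big].\tag{8}$$

**The local terms.** Let $k_0$ be the largest $k\ge1$ with $v_k<2b_k$, and set $k_0=0$ if there is none. For $k>k_0$,
$$v_k^-+c_k-v_{k-1}=(u_{t_k}-u_{t_{k-1}}-h_k)+\tfrac\theta2(h_k-h_{k-1})=\tfrac{\alpha-1}4\gamma^2\ddot u_{t_k}+O(\gamma^3).$$
Lemma 1 and (1) then give
$$E_k=O(\gamma^2+\gamma^3N^2),\qquad G_k=\tfrac{\alpha-1}8\gamma^2\ddot u_{t_k}|s_{u_{t_k}}|^2+O(\gamma^2+\gamma^3N^2).$$
Similarly,
$$\log R_K=\tfrac12(\tau-\tau_\alpha)\gamma\dot u_T|s_U|^2+O(\gamma+\gamma^2N^2).$$

For $k\le k_0$, all the levels involved in step $k$ differ by $O(h_k)$, so $|E_k|+|G_k|\le Ch_kN^2$. Since $\dot u^2\le2\|\ddot u\|_\infty u$ and $u_{t_{k_0}}\le Ch_{k_0}$, we have $h_{k_0}\le C\gamma^2$. By convexity of $u$,
$$\sum_{k\le k_0}h_k\le u_{t_{k_0}}+h_{k_0}\le C\gamma^2 .$$
These steps thus contribute $O(\gamma^2\max_kN(y_k)^2)$ to $S$. The part of $\gamma I(x)$ coming from $[0,t_{k_0}]$ is $O(h_{k_0}N(x)^2)=O(\gamma^2N(x)^2)$.

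**Fluctuations of the chain.** By Tweedie's formula,
$$y_k+b_ks_{u_{t_k}}(y_k)=y_{k-1}+c_ks_{v_k^-+c_k}(y_{k-1})+\xi_k,$$
where the $\xi_k$ are martingale differences. They vanish if $\alpha=0$. Otherwise, for small $\gamma$, the law of $y'$ is $1/(2c_k)$-strongly log-concave, so $\mathbb E[e^{a\cdot\xi_k}\mid y_{k-1}]\le e^{c_k|a|^2}$ for all $a$.

Let $M=\max_k|\sum_{j\le k}\xi_j|$. Since $\sum_kc_k\le C$, Doob's inequality gives $\mathbb Ee^{cM^2}\le C$. Consequently,
$$\log\mathbb Ee^{aM+\varepsilon M^2}\le C(a+a^2+\varepsilon)\tag{9}$$
for all $a\ge0$ and small $\varepsilon\ge0$. For small $a$, this follows from $aM\le a(1+M^2)$ and Jensen's inequality. For the other values of $a$, it follows from Young's inequality.

From now on, $N=N(x)$. Since $c_k-b_k=(\alpha-1)h_k/2$, the points $z_{t_k}$ satisfy the same recursion as $y_k$, with $\xi_k$ replaced by $O(\gamma^2N)$. The score is uniformly Lipschitz, so the discrete Gronwall lemma yields
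$$\max_k|y_k-z_{t_k}|\le C(\gamma N+M).$$
Replacing the chain by $z$ therefore changes each squared score by $O(\gamma N^2+NM+M^2)$. Replacing the Riemann sum by the integral costs another $O(\gamma^2N^2)$ in $S$. With $\epsilon=|\alpha-1|+|\tau-\tau_\alpha|$, we obtain
$$|S-\gamma I(x)|\le C\big(\gamma+\gamma^2N^2+\gamma\epsilon NM+\gamma M^2\big).$$
In (8), the upper bound now follows from (9), and the lower bound from Jensen's inequality. ∎

### B.3 Proof of Corollary 1

We first recall the standard proof that a Lipschitz score is sub-Gaussian. Choose $m>0$ with $H_0\succeq-m\,\mathrm{Id}$. Integrating $p(x+a)\ge p(x)e^{a\cdot s_0(x)-m|a|^2/2}$ in $x$ gives $\mathbb E_pe^{a\cdot s_0}\le e^{m|a|^2/2}$. Averaging over $a\sim\mathcal N(0,\mathrm{Id}/2m)$ gives $\mathbb E_pe^{|s_0|^2/4m}\le2^{d/2}$. By Jensen's inequality, for $0\le\varepsilon\le1/(4m)$,
$$\varepsilon\,\mathbb E_p\big[|s_0|^2\mid A\big]\le\log\mathbb E_p\big[e^{\varepsilon|s_0|^2}\mid A\big]\le4m\varepsilon(L+d).$$

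Theorem 2 gives $|\log(q_K/p)|\le C\gamma+\varepsilon|s_0|^2$, with $\varepsilon=C\gamma^2$ if $\alpha=1$ and $\varepsilon=C\gamma$ otherwise. Since $q_K(A)/p(A)=\mathbb E_p[q_K/p\mid A]$, this proves (i) and the upper bound in (ii).

For $\alpha\neq1$, (7) gives $\operatorname{sign}(\alpha-1)I\ge cN^2-C$. For small $\gamma$, this term absorbs the remainder of Theorem 2, so
$$\operatorname{sign}(\alpha-1)\log\frac{q_K(x)}{p(x)}\ge\gamma\big(c|x|^2-C\big).$$
The Hessian bound implies $p(x)\ge e^{-C(1+|x|^2)}$, and hence $L\le C(1+R^2)$. The lower bound in (ii) follows. ∎

## Appendix C. Proof of Theorem 3 and Corollary 2

For $\alpha=1$, we have $Z_t\sim\mathcal N(x,u_t\,\mathrm{Id})$. Define $h$ by $h(u_t)=\dot u_t$. Then (3) becomes
$$\rho=\frac14\int_0^UP_uQ_u\,du+\frac{h(U)}2P_U\big[(\tau-\tfrac12)w_U-\tfrac12\Delta\ell_U\big],\qquad Q_u=h'(u)\operatorname{tr}H_u+h(u)\operatorname{tr}H_u^2 .\tag{10}$$
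Put $\mu=1/(2\beta)$. As $u\to0$, we have $h(u)\sim c_0u^{1-\mu}$ and $h'(u)\sim c_0(1-\mu)u^{-\mu}$ for some $c_0>0$.

If $p$ is Gaussian, then $H_u$ is constant in space and $\partial_uH=H^2$. Thus $Q_u=\partial_u(h\operatorname{tr}H_u)$, which proves (i).

For complex $x$ and real $y$, we have $|\varphi_u(x-y)|=e^{|\operatorname{Im}x|^2/2u}\varphi_u(\operatorname{Re}x-y)$. With (5), this shows that for every $\bar u\in(0,U]$, the function $4\rho$ differs by an entire function from
$$J=\int_0^{\bar u}P_uQ_u\,du .$$
For $\sigma_t=t^\beta$, the same estimates show that $P_uQ_u=O(u^{-1-\mu})$ as $u\to\infty$, and that the boundary term in (10) is $O(U^{-\mu})$, both locally uniformly on $\mathbb C^d$. So the limit in (iii) exists, is independent of $\tau$, vanishes for Gaussians, and also differs from $J/4$ by an entire function.

It remains to show that $J$ has no entire extension when $p$ is not Gaussian.

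**Step 1: choice of a complex zero.** The function $p_u(z)$ is jointly holomorphic for $u$ near $0$ and $z\in\mathbb C^d$, and $|p(z)|\le Ce^{|\operatorname{Im}z|^2/2\lambda}$. If $p$ had no zero, $\log p$ would be entire with real part at most $C(1+|z|^2)$. By the Borel–Carathéodory inequality it would be quadratic, and $p$ would be Gaussian.

The zero set of $p$ is thus nonempty. On it, the coercive function
$$\Phi(z)=|\operatorname{Im}z|+\tfrac14\sqrt{1+|\operatorname{Re}z|^2}$$
attains its minimum at some point $z_*=x_*+ir_*\omega$, where $\omega$ is a real unit vector. Since $p>0$ on $\mathbb R^d$, we have $r_*>0$. The differential of $\Phi$ at $z_*$ is $\eta\mapsto\operatorname{Im}(\zeta\cdot\eta)$, where $\zeta=\omega+ig$ for a real vector $g$ with $|g|<1/4$. Dot products are bilinear. Note that $\kappa=\zeta\cdot\zeta$ has positive real part.

Let $\Pi$ be the lowest nonzero homogeneous part of $p(z_*+\cdot)$, and let $n\ge1$ be its degree. On any compact subset of the half-space $\{\operatorname{Im}(\zeta\cdot\eta)<0\}$, the function $\delta^{-n}p(z_*+\delta\eta)$ has no zero for small $\delta$, by the choice of $z_*$. By Hurwitz's theorem, $\Pi$ has no zero in this half-space. By homogeneity, it has no zero on the complex hyperplane $\{\zeta\cdot\eta=1\}$, and it is therefore constant there. Hence
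$$\Pi(\eta)=c_*(\zeta\cdot\eta)^n,\qquad c_*\ne0 .$$

**Step 2: a zero-free cone.** Consider the compact cone
$$\mathcal C=\{y+ir\omega:\ y\in\mathbb R^d,\ 0\le r\le r_*-\tfrac12|y-x_*|\},$$
and call $D=r_*-r$ the depth of $z=y+ir\omega$. On $\mathcal C$,
$$D\le|z-z_*|\le3D,\qquad\Phi(z)-\Phi(z_*)\le-D/2,\qquad\operatorname{Im}\big(\zeta\cdot(z-z_*)\big)\le-D/2 .$$
It follows that $|p|\ge cD^n$ on $\mathcal C$. Near the apex this comes from Step 1, and elsewhere from compactness.

By the heat equation, the Taylor series of $p_u(z_*+\eta)$ contains only monomials $u^j\eta^k$ with $2j+|k|\ge n$. Those with $2j+|k|=n$ sum to $e^{u\Delta/2}\Pi$. Fix $\bar u$ small. For $u\le\bar u$, at points of $\mathcal C$ with $D\ge\sqrt u$, we get
$$|p_u-p|\le CuD^{n-2},\qquad|\nabla p_u|\le CD^{n-1},\qquad|\nabla^2p_u|\le CD^{n-2}.$$
For every sufficiently large constant $A\ge1$, therefore,
$$p_u\ne0\quad\text{and}\quad|H_u|\le CD^{-2}\qquad\text{on }\mathcal C\cap\{D\ge A\sqrt u\}.\tag{11}$$

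**Step 3: analytic continuation of $J$.** Let $x=x_0+ir_0\omega$, with $x_0$ real, $r_0\ge0$ and $\delta:=r_*-r_0-\frac12|x_0-x_*|>0$. We apply Cauchy's theorem in the coordinate along $\omega$. By (11), the domain of integration in $P_uQ_u(x)=\int Q_u(z)\varphi_u(x-z)\,dz$ can be moved from $\mathbb R^d$ to
$$z(y)=y+i\omega\big(r_0-A\sqrt u-\tfrac12|y-x_0|\big)_+,\qquad y\in\mathbb R^d .$$
On this contour, $|\operatorname{Im}(x-z)|\le A\sqrt u+\frac12|y-x_0|$, and the non-real points have depth at least $\delta+A\sqrt u$. Using (11) at the non-real points and (5) at the real ones,
$$|\varphi_u(x-z)|\le Cu^{-d/2}e^{-|y-x_0|^2/4u},\qquad|H_u(z)|\le\frac{C(1+|y|^2)}{(\delta+\sqrt u)^2}.\tag{12}$$
Hence
$$|P_uQ_u(x)|\le Cu^{-\mu}(\delta+\sqrt u)^{-2}.$$
By complex conjugation, the same bound holds for $r_0<0$, with $|r_0|$ in the definition of $\delta$.

Thus $\varsigma\mapsto J(x_*+\varsigma\omega)$ is holomorphic on the rhombus $|\operatorname{Im}\varsigma|+\frac12|\operatorname{Re}\varsigma|<r_*$. If $J$ had an entire extension, the two functions would agree there, and $J(z_*-i\delta\omega)$ would stay bounded as $\delta\to0$. We show that it does not.

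**Step 4: the singularity.** Let $x_1,\dots,x_n$ be the roots of the $n$-th probabilists' Hermite polynomial, which are real. The classical formula for heat polynomials gives
$$e^{v\Delta/2}(\zeta\cdot\eta)^n=\prod_j\big(\zeta\cdot\eta-i\sqrt{\kappa v}\,x_j\big).$$
The Hessian of its logarithm is $\zeta\zeta^\top\Psi$, where
$$\Psi(v,\eta)=\sum_j\big(i\zeta\cdot\eta+\sqrt{\kappa v}\,x_j\big)^{-2}.$$

Take $x=z_*-i\delta\omega$ in Step 3, and substitute $u=\delta^2v$ and $z=z_*+\delta\eta$. As $\delta\to0$, the contour tends to
$$\Gamma_v=\{y-i\omega(1+A\sqrt v+|y|/2):\ y\in\mathbb R^d\}.$$
We may assume $A\ge|\kappa|^{1/2}\max_j|x_j|$. Then $\operatorname{Re}(i\zeta\cdot\eta+\sqrt{\kappa v}\,x_j)\ge1$ on $\Gamma_v$, and $\delta^2H_u(z)\to\zeta\zeta^\top\Psi$ there. The bounds (12) provide a dominating function whose integral in $y$ is $O(v^{-\mu}(1+v)^{-1})$. Therefore
$$\lim_{\delta\to0}\delta^{2\mu}J(z_*-i\delta\omega)=c_0\int_0^\infty\!\!\int_{\Gamma_v}\big[(1-\mu)v^{-\mu}\kappa\Psi+v^{1-\mu}\kappa^2\Psi^2\big]\varphi_v(-i\omega-\eta)\,d\eta\,dv .\tag{13}$$

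To evaluate (13), we use, for $\operatorname{Re}a,\operatorname{Re}b>0$,
$$a^{-2}=\int_0^\infty\xi e^{-\xi a}\,d\xi,\qquad a^{-2}b^{-2}=\int_0^\infty\xi^3\int_0^1r(1-r)e^{-\xi(ra+(1-r)b)}\,dr\,d\xi .$$
Moving the contour back to $\mathbb R^d$ gives
$$\int_{\Gamma_v}e^{-i\xi\zeta\cdot\eta}\varphi_v(-i\omega-\eta)\,d\eta=e^{-\xi\,\zeta\cdot\omega-\kappa v\xi^2/2},$$
where $\operatorname{Re}(\zeta\cdot\omega)=1$. The right side of (13) is thus the absolutely convergent integral
$$c_0\int_0^\infty\!\!\int_0^\infty e^{-\xi\,\zeta\cdot\omega}\Big[(1-\mu)v^{-\mu}\kappa\xi\,f_1(\kappa v\xi^2)+v^{1-\mu}\kappa^2\xi^3f_2(\kappa v\xi^2)\Big]dv\,d\xi,$$
with
$$f_1(t)=e^{-t/2}\sum_je^{-\sqrt t\,x_j},\qquad f_2(t)=e^{-t/2}\sum_{j,k}\int_0^1r(1-r)e^{-\sqrt t\,(rx_j+(1-r)x_k)}\,dr .$$
These two functions are holomorphic in the right half-plane and decay exponentially in its closed subsectors. We can therefore substitute $t=\kappa v\xi^2$ and rotate the ray of integration onto the positive axis. Integrating in $\xi$ then gives
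$$\lim_{\delta\to0}\delta^{2\mu}J(z_*-i\delta\omega)=c_0\,\Gamma(2\mu)\,\frac{\kappa^\mu}{(\zeta\cdot\omega)^{2\mu}}\int_0^\infty\big[(1-\mu)t^{-\mu}f_1(t)+t^{1-\mu}f_2(t)\big]\,dt .$$
The last integrand is positive, so the limit is nonzero, whatever the multiplicity $n$. By Step 3, $J$ has no entire extension.

This proves (iii) and the first claim of (ii). Since $\rho$ is continuous and not identically zero, some smooth compactly supported $f$ has $\int f\rho\,p\neq0$. Theorem 1 then gives the lower bound in total variation. ∎

**Proof of Corollary 2.** The case $\alpha=1$ is Theorem 3. Let $\alpha\ne1$. Gronwall's lemma gives $\mathbb E|Z_t-z_t|^2\le C$, uniformly in $x$. By (7), $\mathbb E|s_{u_t}(Z_t)|^2\ge cN(x)^2-C$. For $\tau=\tau_\alpha$, all the other terms of (3) are bounded, so $\rho$ is unbounded, and in particular nonzero.

If $\nu$ has bounded support, the posterior cumulants of Appendix A are bounded. Assumption 1 then holds, and $s_0(x)=-x/\lambda+O(1)$ is unbounded. ∎

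## Appendix D. Targets satisfying Assumptions 1 and 2

**Finite location mixtures.** Let $p=\sum_j\pi_j\,\mathcal N(a_j,\lambda\,\mathrm{Id})$. Assumption 1 was just checked. Up to bounded terms, $\partial_uH_u(y)$ is a bounded multiple of the joint posterior cumulant of $a_j$, $a_j$ and $e_j=a_j\cdot y-|a_j|^2/2$. The posterior weight of $j$ is at most $C\exp\big(-(\max_ke_k-e_j)/(\lambda+u)\big)$. Subtracting $\max_ke_k$ from $e_j$ therefore shows that this cumulant is bounded.

**Non-elliptical tails.** Let $p\propto e^{-V}$, where $V$ is strongly convex, its derivatives of order at least two are bounded, and $|D^3V(x)|\le C/(1+|x|)$. An example is any smooth strongly convex $V$ that equals the square of a smooth norm outside a ball.

Differentiating $\log\mathbb Ee^{-V(y+B_u)}$ expresses the derivatives of $\ell_u(y)$ as joint cumulants of derivatives of $V$. These are taken under the law proportional to $e^{-W}$, where $W(z)=V(z)+|z-y|^2/2u$. This law is uniformly strongly log-concave, so Lipschitz functions have bounded centered moments, and Assumption 1 follows.

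Let $\bar z$ minimize $W$, and put $n=1+|y|$ and $\Lambda=\nabla^2V(\bar z)$. Since $y=\bar z+u\nabla V(\bar z)$, we have $n\le C(1+|\bar z|)$. Hence $D^3V$, $\nabla^2V-\Lambda$ and $e=\nabla V-\nabla V(\bar z)-\Lambda(z-\bar z)$ are all $O(1/n)$ in every $L^q$ with $q<\infty$. This bounds every term of $D^3\ell_u(y)$ by $C/n$, except the third cumulant of $\nabla V$.

For that term, write
$$\nabla V=\nabla V(\bar z)+R\nabla W+(\mathrm{Id}-R)e,\qquad R=\Lambda(\Lambda+u^{-1}\mathrm{Id})^{-1},\quad\|R\|\le1 .$$
By integration by parts, the joint cumulant of $(\partial_iW,f,g)$ equals $\operatorname{Cov}(\partial_if,g)+\operatorname{Cov}(f,\partial_ig)$. This is $O(1/n)$ when $f$ and $g$ are components of $\nabla V$. Thus $|D^3\ell_u(y)|\le C/n$. Since $|s_u(y)|\le Cn$, Assumption 2 follows from (1).
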